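# A Note on an Elementary Proof of the Hiriart-Urruty–Ledyaev Test for Global Maxima

Claude

*Autonomous unpublished manuscript*

Hiriart-Urruty and Ledyaev characterized the global maxima of a locally Lipschitz, Clarke regular function over a closed convex subset of a Hilbert space. Suppose that every feasible point at the level of $\bar x$ has a feasible direction of strict descent. Then $\bar x$ is a global maximum exactly when, at each of those points, the generalized gradient lies in the normal cone. Their proof combines Ekeland's variational principle, a multiplier rule and a limiting argument. We replace all three by the intermediate value theorem on one side of a small triangle. The new proof is valid for any convex subset of any real normed space.

## 1. Testing a convex function along a segment

Throughout, $X$ is a real normed space with dual $X^*$, $C\subset X$ is convex, and $f$ is a function that is finite on an open set $\Omega\supset C$. The normal cone to $C$ at $x\in C$ is

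$$N(C,x)=\{s\in X^* : \langle s,c-x\rangle\le 0 \text{ for all } c\in C\}.$$

We fix $\bar x\in C$ and put

$$\alpha=f(\bar x),\qquad L=\{x\in C : f(x)=\alpha\}.$$

The problem is to decide, from first-order information, whether $f\le\alpha$ on all of $C$.

For convex $f$, the inclusion $\partial f(\bar x)\subset N(C,\bar x)$ is necessary but does not settle the question. Hiriart-Urruty [4] obtained a complete test by using $\varepsilon$-subdifferentials and $\varepsilon$-normals at $\bar x$. Strekalovski [9] kept the exact inclusion and imposed it along the whole level surface through $\bar x$. Hiriart-Urruty and Ledyaev [5] then showed that, under a qualification condition, the feasible part of that surface suffices. Their test is

$$\partial f(x)\subset N(C,x)\quad\text{for every } x\in L. \tag{1}$$

They established it for convex functions [5, Theorem 1.1] and, by a much longer argument, for Clarke regular functions on a Hilbert space [5, Theorem 2.1]. The second result is the subject of this note.

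Later work on such tests includes that of Dutta [2] and of Hassouni and Jaddar [3] on pseudoconvex functions, and that of Zălinescu [10], who gives simple proofs for quasiconvex functions. Dutta also obtains sufficient conditions in terms of convexifactors. Hosseini [6] derives a sufficient condition for global optimality on Riemannian manifolds from a multiplier rule. These descriptions rest on the abstracts of the four papers. The simplest earlier proof of the full Theorem 2.1 of [5] that I know is the original one.

We begin by recalling the convex case, in order to see what has to change. The argument is essentially the one in [5], where it is credited to a referee. Section 2 does not depend on it.

**Theorem 1.1** ([5]). *Let $X$ be a Banach space, let $f:X\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, and let the convex set $C$ lie in the interior of its domain. If $\inf_C f<\alpha$, then $\bar x$ maximizes $f$ over $C$ if and only if (1) holds.*

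**Proof.** [*Necessity of (1)*]. For $x\in L$, $s\in\partial f(x)$ and $c\in C$, we have $\langle s,c-x\rangle\le f(c)-\alpha\le0$.

[*Sufficiency of (1)*]. The function $f$ is continuous and subdifferentiable on the interior of its domain [7]. Suppose that $f(z)<\alpha<f(y)$ with $z,y\in C$. The open segment $(z,y)$ then contains a point $x\in L$, and any $s\in\partial f(x)$ satisfies $\langle s,z-x\rangle\le f(z)-\alpha<0$. Since $y-x$ is a negative multiple of $z-x$, we get $\langle s,y-x\rangle>0$, contrary to (1). ∎

When $f$ is not convex, a segment can cross the level $\alpha$ without meeting any point at which the inclusion fails.

**Example 1.2.** Take $f(\xi_1,\xi_2)=\xi_1^3-\xi_2$, $C=[-1,1]\times[0,2]$ and $\bar x=(0,0)$, so that $L=\{(r,r^3):0\le r\le1\}$. Along the bottom edge of $C$, the function increases from $-1$ to $1$. This edge meets $L$ only at the origin, where the gradient $(0,-1)$ is normal to $C$.

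The inclusion does fail at the nearby points $(r,r^3)$, $r>0$. Such a point is reached from the edge by a step in the descent direction $(0,1)$. Undoing that step is a feasible move, and it increases $f$ to first order.

The last observation works in general, and it gives the proof below.

## 2. Testing a tangentially convex function across a triangle

From now on, $f$ is locally Lipschitz on $\Omega$. Clarke's directional derivative and generalized gradient are

$$f^\circ(x,d)=\limsup_{z\to x,\ \tau\downarrow0}\frac{f(z+\tau d)-f(z)}{\tau},$$

$$\partial f(x)=\{s\in X^*:\langle s,d\rangle\le f^\circ(x,d)\text{ for all }d\in X\}.$$

The function $f^\circ(x,\cdot)$ is sublinear and is bounded by a multiple of the norm. By the Hahn–Banach theorem, $\partial f(x)$ is therefore nonempty and has $f^\circ(x,\cdot)$ as its support function. These facts [1, Propositions 2.1.1 and 2.1.2] do not require $X$ to be complete.

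We call $f$ *regular* if, for all $x\in\Omega$ and $d\in X$, the one-sided derivative $f'(x,d)$ exists and equals $f^\circ(x,d)$. This is the property called strict tangential convexity in [5].

We also need the following standard consequence of the definition:

$$\text{if } f^\circ(x,d)<0,\text{ then } f^\circ(u,d)<0 \text{ for all } u \text{ in some open ball centred at } x. \tag{2}$$

Indeed, for some $\delta>0$ the difference quotient above is at most $-\delta$ whenever $\|z-x\|<\delta$ and $0<\tau<\delta$. Hence $f^\circ(u,d)\le-\delta$ whenever $\|u-x\|<\delta$.

**Theorem 2.1.** *Let $C$ be a convex subset of a real normed space, let $f$ be locally Lipschitz and regular on an open set containing $C$, and let $\bar x\in C$. Assume that*

$$\text{for each } x\in L \text{ there is } c\in C \text{ with } f^\circ(x,c-x)<0. \tag{QC}$$

*Then $\bar x$ maximizes $f$ over $C$ if and only if $\partial f(x)\subset N(C,x)$ for every $x\in L$, that is, if and only if (1) holds.*

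Two comments precede the proof.

- Since $f^\circ=f'$, condition (QC) is exactly the qualification condition of [5]. Theorem 2.1 of [5] is the case in which $X$ is a Hilbert space and $C$ is closed.
- Since no inner product is required, the statement also contains Theorem 1.1. A function as in that theorem is locally Lipschitz and regular on the interior of its domain, where its generalized gradient is its subdifferential [1, Propositions 2.2.6 and 2.2.7]. As noted in [5], any $c\in C$ with $f(c)<\alpha$ then serves in (QC).

**Proof of Theorem 2.1.** [*Necessity of (1)*]. This is the usual argument. Each $x\in L$ maximizes $f$ over the convex set $C$. Hence, for $s\in\partial f(x)$ and $c\in C$,

$$\langle s,c-x\rangle\le f^\circ(x,c-x)=f'(x,c-x)\le0 .$$

[*Sufficiency of (1)*]. Suppose that $f(y)>\alpha$ for some $y\in C$. On the segment from $\bar x$ to $y$, let $x$ be the last point at which $f\le\alpha$. By continuity, $x$ exists and belongs to $L$, and $f>\alpha$ on $(x,y]$.

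Take the point $c$ that (QC) provides for $x$, and put $d=c-x$ and $e=y-x$. By (2), $f^\circ(\cdot,d)<0$ on an open ball $B$ centred at $x$. For small $t\in(0,1)$, the points $x+td$ and $x+te$ lie in the convex set $B\cap C$, and

$$f(x+td)<\alpha<f(x+te).$$

The first inequality holds because $f^\circ(x,d)<0$, and the second by the choice of $x$. The intermediate value theorem, applied on the segment joining these two points, gives

$$u=x+ad+be\in L\cap B,\qquad a,b>0,\quad a+b=t .$$

Choose $s\in\partial f(u)$. By (1), $s\in N(C,u)$. Since $u-ad=x+be$ belongs to $C$, it follows that $\langle s,-ad\rangle\le0$. Thus

$$0\le\langle s,d\rangle\le f^\circ(u,d)<0,$$

a contradiction. ∎

**Remark 2.2.** The proof in [5] also looks for a point of $L$ at which the inclusion fails, but finds it as an approximate projection of $y$ onto $C\cap\{f\le\alpha\}$. It takes four steps:

1. Ekeland's principle produces the approximate projections.
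2. A separate argument shows that they lie in $L$.
3. A multiplier rule is applied to an auxiliary maximum of two functions, and (QC) excludes a vanishing multiplier.
4. The squared Hilbert norm is differentiated, and the Ekeland parameter is sent to zero.

None of these steps occurs above. The point $u$ is found on a segment, which is why completeness, the inner product and the closedness of $C$ can all be dropped.

The individual ingredients are classical. Passing to the last point of a segment is the usual connectedness argument, which also underlies the closing observation of [5] on level sets made of local maxima. The final step is a form of the familiar fact that a linear functional maximized at a relative interior point of a convex set is constant on that set [8, Theorem 32.1]. The contribution here is to apply this fact in the triangle with vertices $x$, $x+td$ and $x+te$.

**Remark 2.3.** The sufficiency proof does not use regularity, so it also proves the extension stated in [5, Remark 2.2]. Moreover, it needs only *one* element of $\partial f(u)$ to be normal to $C$.

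This last point yields a test for functions that are not regular.

**Corollary 2.4.** *Let $C$ be a convex subset of a real normed space, let $f$ be locally Lipschitz on an open set containing $C$, and let $\bar x\in C$ be such that (QC) holds. Then $\bar x$ maximizes $f$ over $C$ if and only if*

$$\partial f(x)\cap N(C,x)\ne\emptyset\quad\text{for every }x\in L. \tag{3}$$

**Proof.** [*Necessity of (3)*]. This is Clarke's stationarity condition [1, Section 2.4]. We include a proof because $X$ need not be complete.

Let $x\in L$, and let $K$ be the convex cone $\{\lambda(x-c):\lambda\ge0,\ c\in C\}$. For $c\in C$ and $0<\tau<1$, the point $z=x+\tau(c-x)$ lies in $C$, so

$$f(z+\tau(x-c))-f(z)=\alpha-f(z)\ge0.$$

Hence $f^\circ(x,\cdot)\ge0$ on $K$. The function $p(v)=\inf_{k\in K}f^\circ(x,v+k)$ therefore satisfies

$$-f^\circ(x,-v)\le p(v)\le f^\circ(x,v),$$

and it is sublinear because $f^\circ(x,\cdot)$ is sublinear and $K$ is a convex cone. The Hahn–Banach theorem gives a linear functional $s\le p$. Since $s\le f^\circ(x,\cdot)$, it is continuous and belongs to $\partial f(x)$. Finally, $\langle s,c-x\rangle\le p(c-x)\le f^\circ(x,0)=0$ for all $c\in C$, so $s\in N(C,x)$.

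[*Sufficiency of (3)*]. Repeat the sufficiency proof of Theorem 2.1, choosing $s$ in $\partial f(u)\cap N(C,u)$. ∎

Condition (3) cannot be replaced by (1) in this corollary. For $f(\xi_1,\xi_2)=-|\xi_1|-\xi_2$ on $C=[-1,1]\times[0,1]$, the origin is the unique maximizer, and (QC) holds with $c=(0,1)$. The set $\partial f(0)=[-1,1]\times\{-1\}$ meets $N(C,0)=\{0\}\times(-\infty,0]$ but is not contained in it.
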